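# Edgeworth expansions and the accuracy of subsampling for cube root threshold estimators

Claude

*Autonomous unpublished manuscript*

*Développements d'Edgeworth et précision du sous-échantillonnage pour des estimateurs de seuil*

**Abstract**

This paper treats scalar cube root estimators defined as the smallest maximizer of a criterion in which each observation causes at most one jump near the true value. Chernoff's modal estimator is the leading example. The jumps must have a smooth intensity and exponential moments, and be lattice valued or absolutely continuous. Such estimators are shown to have an Edgeworth expansion of every order in powers of $n^{-1/3}$, with an explicit first term. The expansion determines the coverage error of subsampling. If the first term is nonzero at the chosen level, the best subsample size for the two one-sided bounds is an explicit multiple of $n^{1/2}$, and the error is of exact order $n^{-1/6}$. For two-sided intervals over a range of levels, the corresponding orders are $n^{1/3}$ and $n^{-2/9}$. This requires a nondegeneracy condition, which holds generically and is verified for Chernoff's estimator under symmetry. An extrapolated form of subsampling has coverage error $O(n^{-1+\delta})$ for any prescribed $\delta>0$.

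*Key words and phrases:* Chernoff's distribution; coverage error; cube root asymptotics; Edgeworth expansion; subsample size.

*MSC 2020:* Primary 62G09, 62E20.

**Résumé**

On considère le plus petit point de maximum d'un critère à paramètre réel auquel chaque observation apporte localement au plus un saut. Sous des hypothèses de régularité, sa loi admet un développement d'Edgeworth de tout ordre en puissances de $n^{-1/3}$. Hors des cas dégénérés, la meilleure erreur de couverture du sous-échantillonnage est d'ordre $n^{-1/6}$ pour la paire de bornes unilatérales, et d'ordre $n^{-2/9}$ pour les intervalles bilatéraux sur une plage de niveaux. Une extrapolation la ramène à $O(n^{-1+\delta})$.

## 1. INTRODUCTION

An estimator that maximizes a discontinuous criterion often converges at the rate $n^{-1/3}$ to a non-normal limit. Familiar cases are the modal estimator of Chernoff (1964) and the maximum score estimator of Manski (1975). Kim and Pollard (1990) gave the general theory. The ordinary bootstrap fails for these estimators (Abrevaya and Huang, 2005; Léger and MacGibbon, 2006). Consistent alternatives include the $m$ out of $n$ bootstrap (Lee and Pun, 2006) and the reshaped bootstrap of Cattaneo, Jansson and Nagasawa (2020). The standard one is subsampling, which is consistent whenever the subsample size $b$ satisfies $b\to\infty$ and $b/n\to0$ (Politis and Romano, 1994; Delgado, Rodríguez-Poo and Wolf, 2001).

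Consistency does not say how to choose $b$, or what accuracy to expect. Léger and MacGibbon (2006) showed by simulation that both questions matter. For Chernoff's estimator with $n=200$, their nominal 90% intervals covered 90.2%, 83.6% and 80.4% of the time at $b=5$, 10 and 15, and they had to locate good values of $b$ experimentally.

For asymptotically normal statistics, such questions are answered by Edgeworth expansions (Hall, 1992; Bertail, 1997; Bickel, Götze and van Zwet, 1997). We know of no such expansion for a cube root estimator. The closest published result is the Berry–Esseen bound of Han and Kato (2022) for isotonic regression, which is of order $n^{-1/3}$ up to logarithms. An upper bound of that kind identifies neither the best subsample size nor the sign of the coverage error.

In this paper we obtain an Edgeworth expansion of every order for scalar estimators of threshold type, under the smoothness and moment assumptions of Condition 1. Its terms are built from the function that Groeneboom (1989) used to describe Chernoff's density. The first term depends on three moment coefficients and, for lattice criteria, on the span of the lattice.

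We then determine the coverage error of subsampling. Centering at the full sample estimator costs a term of order $(b/n)^{1/3}$, which always lowers two-sided coverage. It competes with a term of order $b^{-1/3}$ for one-sided bounds and $b^{-2/3}$ for two-sided intervals. Outside degenerate cases, the best errors are therefore of order $n^{-1/6}$ for the pair of one-sided bounds, and $n^{-2/9}$ for two-sided intervals over a range of levels. The higher terms of the expansion also give a remedy, with error close to $n^{-1}$.

The proof starts from the factorization of the density of a maximizer into a left and a right factor, as in Chernoff (1964) and Groeneboom (1989). We expand each factor by the boundary layer method, whose use for random walks goes back to Korolyuk. The overshoot constants that arise are those of Siegmund's (1979) corrected diffusion approximations. The main new observation is that, for a parabolic drift, all the resulting boundary value problems can be solved by differentiating one function.

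Section 2 states the expansion and Section 3 applies it to subsampling. Section 4 gives the second term for Chernoff's estimator under symmetry. Section 5 concludes, and the expansion is proved in the Appendix.

## 2. EDGEWORTH EXPANSIONS FOR CUBE ROOT ESTIMATORS

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$ and let $M_n(\theta)=\sum_i m(X_i,\theta)$, where $\theta$ ranges over an interval. We write $\hat\theta_n$ for the smallest maximizer of $M_n$, which is assumed to exist and to be measurable.

**Condition 1.** *There are an interior point $\theta_0$, a compact neighbourhood $I=[\theta_0-\delta_0,\theta_0+\delta_0]$, and a measurable function $(U,Y)$ of $X$ such that:*

*(i) $m(X,\theta)-Y1\{U\le\theta\}$ does not depend on $\theta\in I$;*

*(ii) $P(|\hat\theta_n-\theta_0|>\delta)=O(n^{-k})$ for all $\delta>0$ and all $k$;*

*(iii) on $I\times(\mathbb R\setminus\{0\})$ the law of $(U,Y)$ is $d\theta\,\nu_\theta(dy)$, where $\theta\mapsto\nu_\theta$ is infinitely differentiable in the norm $\int e^{c|y|}|\nu|(dy)$ for some $c>0$;*

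*(iv) the moments $\mu_l(\theta)=\int y^l\nu_\theta(dy)$ satisfy $\mu_1(\theta_0)=0$, $\mu_1'(\theta_0)<0$ and $\mu_2(\theta_0)>0$;*

*(v) either every $\nu_\theta$ is absolutely continuous, and we put $h=0$, or every $\nu_\theta$ is carried by a lattice $h\mathbb Z$ that is generated by the support of $\nu_{\theta_0}$.*

Part (i) defines the threshold type. With right-continuous criteria, it holds for Chernoff's estimator, for maximum score with one free coefficient, and for the cutoff that minimizes the empirical error of a threshold classifier. Part (ii) holds for a bounded Vapnik–Chervonenkis class whose population criterion has a well separated maximum. The function $\mu_1$ is the derivative of that criterion.

Put $\sigma=\{4\mu_2(\theta_0)/\mu_1'(\theta_0)^2\}^{1/3}$. Replace $\theta$ by $(\theta-\theta_0)/\sigma$, and $Y$ by $Y/\{\sigma\mu_2(\theta_0)\}^{1/2}$. We use these units from now on, including for $h$. Thus $\theta_0=0$, and the Taylor coefficients in $\mu_l(\theta)\sim\sum_i\mu_{li}\theta^i$ satisfy
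$$\mu_{10}=0,\qquad \mu_{11}=-2,\qquad \mu_{20}=1 .$$

Let $F_n$ be the distribution function of $n^{1/3}\hat\theta_n$. Let $F$ be that of the maximizer of $W(t)-t^2$, where $W$ is two-sided Brownian motion. Groeneboom (1989) showed that $F$ has the positive density
$$f(t)=\tfrac12 g(t)g(-t),\qquad\text{where}\quad \int e^{i\lambda t}g(t)\,dt=\frac{2^{1/3}}{\mathrm{Ai}(i2^{-1/3}\lambda)} .$$
The function $g$ is entire. We also need the even functions
$$\psi(t)=\tfrac12\{g'(t)g(-t)+g(t)g'(-t)\},\qquad H(t)=\int_t^\infty xf(x)\,dx>0 .$$

**THEOREM 1.** *Suppose that Condition 1 holds.*

*(a) There are functions $A_1,A_2,\dots$, vanishing at $\pm\infty$, such that for every $k$*
$$\sup_z\Big|F_n(z)-F(z)-\sum_{j=1}^k n^{-j/3}A_j(z)\Big|=O(n^{-(k+1)/3}).$$
*Each $A_j'$ is a finite linear combination of the functions $t^ig^{(l)}(t)g^{(m)}(-t)$.*

*(b) The first term is the even function*
$$A_1(t)=-\frac{2\mu_{12}+3\mu_{21}+2\mu_{30}}{6}\,t^2f(t)-\frac{\mu_{12}+3\mu_{21}+2\mu_{30}}{24}\,\psi(t)+\frac{\mu_{12}+3\mu_{21}+4\mu_{30}+6h}{3}\,H(t).\tag{1}$$

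*(c) Let $\varphi=-\frac13t^3f'-\frac32t^2f-\frac1{15}t\psi'-\frac1{40}\psi$. Then $A_2'-\mu_{13}\varphi$ depends only on $\nu_\theta$ and its first two derivatives at $\theta=0$.*

The next lemma lets us decide when these terms vanish.

**Lemma 1.** *Let $\kappa=-2^{1/3}a_1>0$, where $a_1$ is the largest zero of $\mathrm{Ai}$. As $t\to+\infty$,*
$$\frac{f'}f=-2t^2-\kappa+\frac1t+O(t^{-4}),\qquad \frac\psi f=-2t^2+\kappa+O(t^{-1}),$$
$$\frac{\psi'}f=4t^4-8t-\kappa^2+O(t^{-2}),\qquad \frac Hf=O(t^{-1}).$$
*Moreover, each function $t^ig^{(l)}(t)g^{(m)}(-t)$ is $O(e^{-|t|^3/2})$ on $\mathbb R$.*

*Proof:* By Fourier inversion, $g^{(j)}(t)$ is a fixed multiple of
$$\int(-2^{1/3}\zeta)^je^{-2^{1/3}t\zeta}\,\frac{d\zeta}{\mathrm{Ai}(\zeta)},$$
taken along a vertical line to the right of $a_1$. Moving the line past $a_1$ gives $g^{(j)}(-t)=C\kappa^je^{-\kappa t}\{1+O(e^{-ct})\}$.

Moving it instead to the saddle point $2^{2/3}t^2$, and using the asymptotic series of $\mathrm{Ai}$, shows that $g^{(j)}(t)$ is $t^{2j+1}e^{-2t^3/3}$ times an asymptotic series in $t^{-3}$ with nonzero constant term. Since this holds for every $j$, the series can be differentiated termwise. Hence
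$$g'/g=-2t^2+t^{-1}+O(t^{-4}),\qquad g''/g=4t^4-8t+O(t^{-2}).$$
Now $f'/f$ and $\psi/f$ are the difference and the sum of the values of $g'/g$ at $t$ and $-t$, and $\psi'/f$ is the corresponding difference for $g''/g$. Finally, $f'\le-t^2f$ for large $t$, so $H\le f/t$. ∎

By Lemma 1, $A_1(t)\neq0$ for large $t$ unless all three coefficients in (1) vanish, that is, unless
$$(\mu_{12},\mu_{21},\mu_{30})=(0,\,2h,\,-3h).\tag{2}$$
When (2) fails, the analytic function $A_1$ has finitely many real zeros, and $\sup|F_n-F|$ is of exact order $n^{-1/3}$. If all jumps are $\pm h$, then $\mu_{30}=h^2\mu_{10}=0$, so (2) always fails.

## 3. THE COVERAGE OF SUBSAMPLING INTERVALS

For a subset $J$ of $b$ observations, let $\hat\theta_J$ be the estimator computed from $J$. Let $\hat c_b(\gamma)$ be the $\gamma$ quantile of the $\binom nb$ numbers $b^{1/3}(\hat\theta_J-\hat\theta_n)$. The lower confidence bound $\hat\theta_n-n^{-1/3}\hat c_b(\gamma)$ has coverage
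$$C_{n,b}(\gamma)=P\{n^{1/3}(\hat\theta_n-\theta_0)\le\hat c_b(\gamma)\}.$$
The equal-tailed interval of level $1-2\alpha$, taken open on the right, has coverage $C_{n,b}(1-\alpha)-C_{n,b}(\alpha)$. Write
$$r=(b/n)^{1/3},\qquad B=A_1A_1'/f-A_2,\qquad \Delta(z)=B(z)-B(-z).$$

**THEOREM 2.** *Suppose that Condition 1 holds, $b\to\infty$ and $b/n\to0$. Then, with $z=F^{-1}(\gamma)$ and uniformly for $\gamma$ in compact subsets of $(0,1)$,*
$$C_{n,b}(\gamma)=\gamma-zf(z)\,r-A_1(z)\,b^{-1/3}+B(z)\,b^{-2/3}+o(r)+O(b^{-1}).\tag{3}$$

*Proof:* Let $T_n=n^{1/3}\hat\theta_n$, and let $\hat G$ be the empirical distribution function of the numbers $b^{1/3}\hat\theta_J$. Then $\hat c_b(\gamma)=\hat G^{-1}(\gamma)-rT_n$, so
$$C_{n,b}(\gamma)=P\{(1+r)T_n\le\hat G^{-1}(\gamma)\}.$$

Let $q$ be the root near $z$ of $F+b^{-1/3}A_1+b^{-2/3}A_2=\gamma$. Put $q_\pm=q\pm C(r^{4/3}+b^{-1})$. By Theorem 1, $\pm\{F_b(q_\pm)-\gamma\}\ge r^{4/3}$ if $C$ is large.

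The variable $\hat G(x)$ is a U-statistic of order $b$ with mean $F_b(x)$. By Hoeffding (1963), a deviation of $\eta$ in a given direction has probability at most $\exp(-2\lfloor n/b\rfloor\eta^2)$. Since $n/b=r^{-3}$, we have $q_-\le\hat G^{-1}(\gamma)\le q_+$ with probability $1-o(r)$. Also, $F_n-F=O(n^{-1/3})=o(r)$. Therefore
$$C_{n,b}(\gamma)=F\{q/(1+r)\}+o(r)+O(b^{-1})=F(q)-zf(z)r+o(r)+O(b^{-1}).$$
It remains to substitute $q=z-b^{-1/3}A_1(z)/f(z)+O(b^{-2/3})$ in the right side of $F(q)=\gamma-b^{-1/3}A_1(q)-b^{-2/3}A_2(q)$. ∎

**COROLLARY 1.** *Under the assumptions of Theorem 2, let $0<\alpha<1/2$ and $z=F^{-1}(1-\alpha)$.*

*(a) Suppose that $A_1(z)\ne0$, which is true for all but finitely many $\alpha$ unless (2) holds. The larger of the absolute coverage errors at $\gamma=\alpha$ and $\gamma=1-\alpha$ is asymptotic to $zf(z)r+|A_1(z)|b^{-1/3}$. Its smallest asymptotic value is*
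$$2\{zf(z)|A_1(z)|\}^{1/2}\,n^{-1/6},\qquad\text{attained exactly when}\qquad b\sim\Big\{\frac{|A_1(z)|}{zf(z)}\Big\}^{3/2}n^{1/2}.$$

*(b) The coverage error of the two-sided interval is*
$$-2zf(z)\,r+\Delta(z)\,b^{-2/3}+o(r+b^{-2/3}).\tag{4}$$
*In particular, if $b/n^{1/3}\to\infty$, the interval eventually undercovers at each level.*

*(c) Suppose that $\Delta(t)$ is not a constant multiple of $tf(t)$. Then the largest absolute two-sided error, over $\alpha$ in any nondegenerate compact subinterval of $(0,1/2)$, is of exact order $r+b^{-2/3}$. Its smallest order is $n^{-2/9}$, attained exactly when $b\asymp n^{1/3}$. Given $\nu_\theta$ and its first two derivatives at $0$, the assumption on $\Delta$ fails for at most one value of $\mu_{13}$.*

*Proof:* Parts (a) and (b) follow from (3), because $tf(t)$ is odd and $A_1$ is even.

In (c), the real analytic functions $tf$ and $\Delta$ are linearly independent on every interval. The supremum norm of a linear combination is therefore comparable to the sum of the absolute values of its coefficients. If the assumption failed for two values of $\mu_{13}$, Theorem 1(c) would make $\varphi$ a multiple of $(tf)'$. But Lemma 1 gives $\varphi\sim\frac25t^5f$ and $(tf)'\sim-2t^3f$. ∎

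*Remark:* At a single level with $\Delta(z)>0$, the leading terms in (4) cancel when $b\sim n^{1/3}\Delta(z)/\{2zf(z)\}$. Smaller multiples of $n^{1/3}$ overcover and larger ones undercover. Table 2 of Léger and MacGibbon (2006) shows such a decline of coverage with $b$, although its subsamples are too small for us to claim numerical agreement.

The full expansion allows a much more accurate procedure. It uses Richardson extrapolation, which Bertail (1997) and Bickel, Götze and van Zwet (1997) applied to resampling.

Fix $k\ge1$ and put $b=\lfloor n^{3/(k+3)}\rfloor$. Set aside $\lfloor n/\log n\rfloor$ observations, and compute $\hat\theta_{n'}$ from the remaining $n'$. From the reserved observations form $N$ blocks of each size $b,2b,\dots,(k+1)b$, all disjoint, with $N$ as large as possible. Let $\hat Q_j$ be the $\lceil\gamma N\rceil$th smallest estimate from the blocks of size $jb$. Let $\hat Q$ be the polynomial of degree at most $k$ that takes the value $\hat Q_j$ at $x_j=(jb)^{-1/3}$. Define the lower bound
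$$\underline\theta_\gamma=\hat\theta_{n'}-\{\hat Q(n'^{-1/3})-\hat Q(0)\}.$$
The construction is affine equivariant, so it does not require knowledge of $\sigma$.

**THEOREM 3.** *Under Condition 1, for each $\gamma\in(0,1)$,*
$$P(\underline\theta_\gamma\le\theta_0)=\gamma+O\big(n^{-k/(k+3)}\log n\big).$$
*Moreover, $n^{1/3}(\hat\theta_{n'}-\underline\theta_\gamma)\to F^{-1}(\gamma)$ in probability. Thus the two-sided intervals have the same asymptotic length as those based on the true limit law.*

*Proof:* Theorem 1 and the implicit function theorem give smooth functions $q_i$, with $q_0=F^{-1}$, such that
$$F_n^{-1}(v)=\sum_{i<k}n^{-i/3}q_i(v)+O(n^{-k/3})$$
uniformly for $v$ in a neighbourhood of $\gamma$. Put $Q(x)=\sum_{i<k}q_i(\gamma)x^{i+1}$.

We may write $\hat Q_j=x_jF_{jb}^{-1}(\gamma+\xi_j)$, where $\gamma+\xi_j$ is a uniform order statistic. Both $\mathbb E\xi_j$ and $\mathbb E\xi_j^2$ are $O(1/N)$. Outside an event of probability $O(1/N)$,
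$$\hat Q_j-Q(x_j)=x_j\{c_j\xi_j+O(\xi_j^2+b^{-k/3})\},$$
with bounded nonrandom $c_j$. The Lagrange polynomials of the nodes $x_j$ have derivatives $O(b^{1/3})$ on $[0,x_1]$, and interpolation reproduces $Q$. So, with $x=n'^{-1/3}$ and bounded nonrandom $c_j'$,
$$\frac{\hat Q(x)-\hat Q(0)}x=\frac{Q(x)}x+\sum_jc_j'\xi_j+O\Big(\sum_j\xi_j^2+b^{-k/3}\Big).$$
This proves the second claim.

By independence, the coverage is the expectation of $F_{n'}$ evaluated at the left side. Replace $F_{n'}$ by its expansion, which has bounded derivatives and equals $\gamma+O(n^{-k/3})$ at $Q(x)/x$. Taylor's formula gives $\gamma+O(1/N+b^{-k/3})$, and $N\asymp n/(b\log n)$. ∎

## 4. THE CASE OF CHERNOFF'S MODAL ESTIMATOR

Fix a half-window $a>0$ and let $m(x,\theta)=1\{\theta-a<x\le\theta+a\}$. In the original units, suppose that:

- the window probability has a unique maximizer $\theta_0$;
- $X$ has a density $p$ that is positive and infinitely differentiable near $\theta_0\pm a$;
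- $p'(\theta_0-a)>p'(\theta_0+a)$.

An observation enters the window at $\theta=X-a$ and leaves it at $\theta=X+a$. If $I$ is shorter than $2a$, at most one of these events occurs in $I$, and $\nu_\theta=p(\theta+a)\delta_1+p(\theta-a)\delta_{-1}$. Part (ii) of Condition 1 follows from the Dvoretzky–Kiefer–Wolfowitz inequality, and the other parts are immediate. Hence Theorems 1 to 3 apply, and (2) fails.

When $p$ is symmetric about $\theta_0$, the next theorem also applies. We return to standard units.

**THEOREM 4.** *Suppose that Condition 1 holds, that all jumps are $\pm h$, and that $\nu_{-\theta}\{h\}=\nu_\theta\{-h\}$. Then $A_1=2hH$ and*
$$A_2'=C_1t^3f'+C_2t^2f+C_3t\psi'+C_4\psi,\tag{5}$$
*where*
$$C_1=-\tfrac13\mu_{13}-\tfrac59\mu_{22}+\tfrac23h^2,\qquad C_2=-\tfrac32\mu_{13}-3\mu_{22}+6h^2,$$
$$C_3=-\tfrac1{15}\mu_{13}-\tfrac8{45}\mu_{22}+\tfrac7{30}h^2,\qquad C_4=-\tfrac1{40}\mu_{13}-\tfrac1{15}\mu_{22}-\tfrac1{10}h^2.$$
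*Moreover, $\Delta(t)$ is not a constant multiple of $tf(t)$.*

*Proof:* Here $\mu_{12}=\mu_{21}=\mu_{30}=0$, so (1) gives $A_1=2hH$. Formula (5) is proved at the end of the Appendix.

We have $B=-4h^2tH-A_2$, and $B'$ is even. If $\Delta$ were a multiple of $tf$, there would be a constant $c$ with
$$A_2'+4h^2H-4h^2t^2f=c\,(tf)'.$$
Divide by $f$ and apply Lemma 1. The coefficients of $t^5$, $t^2$, $t$ and $1$ give, in turn,
$$C_1=2C_3,\qquad C_1+C_2-8C_3-2C_4=4h^2,\qquad c=\kappa C_3,\qquad \kappa C_4=2c.$$
The first two equations read $\mu_{13}+\mu_{22}=h^2$ and $\frac54\mu_{13}+2\mu_{22}=h^2$. Thus $\mu_{13}=\frac43h^2$ and $\mu_{22}=-\frac13h^2$, so $C_3=\frac{11}{54}h^2$ and $C_4=-\frac19h^2$. The last two equations require $C_4=2C_3$, a contradiction. ∎

**COROLLARY 2.** *Consider Chernoff's estimator, with a symmetric density satisfying the assumptions of this section, and subsample sizes with $b\to\infty$ and $b/n\to0$. At every $\alpha\in(0,1/2)$, the best size for the pair of one-sided bounds is*
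$$b\sim\{2hH(z)/(zf(z))\}^{3/2}n^{1/2},$$
*and the error is then of exact order $n^{-1/6}$. Over any range of levels as in Corollary 1(c), the best two-sided error is of exact order $n^{-2/9}$ and requires $b\asymp n^{1/3}$.*

Under symmetry, $A_1$ comes entirely from resolving ties in favour of the smallest maximizer. Other conventions may change it.

## 5. CONCLUSION

For smooth scalar threshold problems, the cube root limit law is the first term of a complete asymptotic expansion. The expansion shows that the poor performance of subsampling reported by Léger and MacGibbon (2006) has an asymptotic counterpart. Outside degenerate cases, no sequence of subsample sizes with $b\to\infty$ and $b/n\to0$ does better than $n^{-1/6}$ in both tails, or better than $n^{-2/9}$ over a range of two-sided levels. Extrapolation removes this limitation asymptotically, although we have not studied it in small samples. Our proofs do not cover vector parameters, the shorth, least median of squares, or data-dependent subsample sizes.

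## APPENDIX

We first let the sample size be Poisson with mean $\lambda=\epsilon^{-3}$, and write $M$ for the criterion. The constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(\epsilon^k)$ for every $k$. Shrink $I$ so that $\theta\mu_1(\theta)\le-\theta^2$ on $I$.

**Lemma 2.** *The probability that $M(\theta)\ge M(0)$ for some $\theta\in I$ with $|\theta|\ge w>0$ is at most $2e^{-c\lambda w^3}$. For a fixed sample size $n$, it is at most $C\sqrt n\,e^{-cnw^3}$.*

*Proof:* Let $\eta=c_0w$ with $c_0$ small. For $\theta\ge0$ in $I$,
$$\int(e^{\eta y}-1)\nu_\theta(dy)\le-\eta\theta+\eta w/4.$$
So $\exp[\eta\{M(\theta)-M(0)\}]$ is a supermartingale for $\theta\ge w$, and its mean at $w$ is at most $e^{-\lambda\eta w^2/4}$. Apply the maximal inequality, and argue in the same way on the left. For a fixed size, condition on a Poisson variable of mean $n$ being equal to $n$. ∎

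Put $\ell=\log(1/\epsilon)$ and $S(t)=\epsilon M(\epsilon t)$ for $|t|\le2\ell$. This process has independent increments, with jumps $\epsilon y$ at rate $\epsilon^{-2}\nu_{\epsilon t}(dy)$. Let $\hat t$ be its smallest maximizer. By Lemma 2, outside an event of negligible probability, $|\hat t|\le\ell$ and $\epsilon\hat t$ is the smallest maximizer of $M$ on $I$.

Let $R^+(t)$ and $R^-(t)$ be the suprema of $S(\cdot)-S(t)$ over $[t,2\ell]$ and $[-2\ell,t]$. Define
$$u^+(t,x)=P\{R^+(t)\le x\},\qquad u^-(t,x)=P\{R^-(-t)<x\}.$$
A jump time is the smallest maximizer exactly when no later value of $S$ is larger and every earlier value is smaller. By Mecke's formula for Poisson processes, $\hat t$ has density
$$f_\epsilon(t)=\epsilon^{-2}u^+(t,0)\int_{y>0}u^-(-t,\epsilon y)\,\nu_{\epsilon t}(dy),\qquad |t|<2\ell.\tag{6}$$

Let $\mathbb G=\mathbb R$ if $h=0$ and $\mathbb G=h\mathbb Z$ otherwise. Then $u^+(t,x)$ is the probability that $x+S(t)-S(\cdot)$ stays in $\epsilon\Gamma$ until time $2\ell$, where $\Gamma=\mathbb G\cap[0,\infty)$. The same description holds for $u^-$, with $\Gamma=\mathbb G\cap(0,\infty)$ and the reflected kernel $\nu_{-\theta}(-dy)$. Reflection multiplies $\mu_{li}$ by $(-1)^{l+i}$. We treat both cases together and drop the sign.

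The space-time generator is
$$\mathcal Gu=\partial_tu+\epsilon^{-2}\int\{u(t,x-\epsilon y)-u(t,x)\}\,\nu_{\epsilon t}(dy).$$
Its Taylor expansion is $\sum_i\epsilon^i\mathcal G_i$, where
$$\mathcal G_0=\partial_t+2t\partial_x+\tfrac12\partial_x^2,\qquad \mathcal G_i=\sum_{l=1}^{i+2}\frac{(-1)^l}{l!}\mu_{l,i+2-l}\,t^{i+2-l}\partial_x^l\quad(i\ge1).$$

For $x\ge0$, let
$$u_0(t,x)=P\{x+W(v)+2tv+v^2>0\text{ for all }v\ge0\}.$$
Then $\mathcal G_0u_0=0$, $u_0(t,0)=0$, and
$$\chi(t):=\partial_xu_0(t,0)=e^{2t^3/3}g(t)$$
(Groeneboom, 1989; Groeneboom, Lalley and Temme, 2015). Comparison with a linear drift gives $1-u_0\le e^{-4tx}$ for $t>0$, and $1-u_0\le e^{4(t-1)^2-4x}$ for all $t$.

Apply the interior and boundary Schauder estimates (Krylov, 1996) on cylinders of width comparable to $1/(1+|t|)$. They show that $u_0$ is smooth up to $x=0$, and that each derivative $\partial u_0$ of positive order satisfies
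$$|\partial u_0(t,x)|\le C(1+|t|)^C\sup\{1-u_0(t',x'):\ |t'-t|\le1,\ |x'-x|\le1,\ x'\ge0\}.\tag{7}$$

The operators $\partial_x$ and $D=\partial_t+2x-2t^2$ commute with $\mathcal G_0$, and $\partial_xD=D\partial_x+2$. We use three linear spaces:

- $\mathcal S$ is spanned by the functions $D^i\partial_x^lu_0$ with $i\ge0$ and $l\ge1$;
- $\mathcal O$ is spanned by the functions $t^iu$ with $u\in\mathcal S$;
- $\mathcal M$ is spanned by the functions $e^{2t^3/3}t^ig^{(l)}(t)$, or equivalently by the $t^i\chi^{(l)}(t)$.

By (7), their members and all derivatives of these are polynomially bounded. The *trace* of a function is its restriction to $x=0$.

**Lemma 3.** *For $i\ge1$, $\mathcal G_i$ maps $u_0$ and $\mathcal O$ into $\mathcal O$. The functions in $\mathcal O\cup\{u_0\}$ and all their $x$-derivatives have traces in $\mathcal M$. Given $w\in\mathcal O$ and $\rho\in\mathcal M$, there is $u\in\mathcal O$ with $\mathcal G_0u=w$ and trace $\rho$.*

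*Proof:* The first claim holds because $\partial_x$ preserves $\mathcal S$.

Put $s=-2t$, and associate with each $u$ its *reduced form* $\phi=e^{-sx-2t^3/3}u$. On reduced forms, $D$ acts as $\partial_t$ and $\partial_x$ acts as $K=\partial_x+s$. The equation $\mathcal G_0u=0$ becomes $\phi_{xx}=4x\phi-2\phi_t$. Hence the traces $p_i$ of $\partial_x^i\phi_0$ satisfy $p_{i+2}=4ip_{i-1}-2p_i'$. They are linear combinations of $g$ and its derivatives, beginning with
$$(p_0,\dots,p_6)=(0,\ g,\ 0,\ -2g',\ 8g,\ 4g'',\ -48g').\tag{8}$$
This proves the second claim.

The trace of $K^{l+1}\phi_0$ is $(l+1)s^lg$ plus terms $t^ig^{(m)}$ with $i<l$. Traces of reduced members of $\mathcal S$ are closed under $\partial_t$. By induction on $l$, every member of $\mathcal M$ is therefore the trace of a member of $\mathcal S$. Finally, $\mathcal G_0(t^{i+1}u)=(i+1)t^iu$ for $u\in\mathcal S$. So we can solve $\mathcal G_0u=w$ in $\mathcal O$, and then correct the trace by a member of $\mathcal S$. ∎

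Write $\nu_\theta\sim\sum_i\theta^i\nu^{(i)}$ and
$$L_iv(y)=\int\{v(y-y')-v(y)\}\,\nu^{(i)}(dy').$$
A *layer* is a measurable function on $\mathbb G$ that is $O(e^{-cy})$ on $\Gamma$ for some $c>0$, and polynomially bounded elsewhere. If $v$ is a layer, then $L_iv$ decays exponentially on $\Gamma$.

**Lemma 4.** *Let $w$ be measurable and $O(e^{-cy})$ on $\Gamma$, and let $\beta$ be a polynomial. There are a constant $\rho$ and a layer $v$ such that $L_0v=w$ on $\Gamma$ and $v=\beta-\rho$ off $\Gamma$.*

*Proof:* Let $(Z_l)$ be the random walk with step law $\nu_0/\nu_0(\mathbb R)$, which has mean zero. Let $\tau$ be the first $l\ge0$ with $y-Z_l\notin\Gamma$, and put
$$\bar v(y)=\mathbb E\Big\{\beta(y-Z_\tau)-\nu_0(\mathbb R)^{-1}\sum_{l<\tau}w(y-Z_l)\Big\}.$$

Let $\tau_1$ and $\zeta$ be the first strict ascending ladder epoch and height. By duality (Feller, 1971, Section XII.2), the occupation measure of the walk before $\tau_1$ is the renewal measure of the weak descending ladder heights. It therefore gives bounded mass to unit intervals. Consequently $\zeta$ has an exponential moment, and
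$$z(y)=\mathbb E\{\beta(y-\zeta);\,y-\zeta\notin\Gamma\}-\nu_0(\mathbb R)^{-1}\mathbb E\sum_{l<\tau_1}w(y-Z_l)$$
decays exponentially on $\Gamma$, even with absolute values inside the expectations. Cutting the path at its ladder epochs shows that $\bar v$ is well defined. On $\Gamma$, it is the convolution of $z1_\Gamma$ with the renewal measure of $\zeta$.

If $h=0$, then $\zeta$ is absolutely continuous. If $h>0$, then $P(\zeta=h)>0$: take a path from $0$ to $h$ and put its negative steps first. In both cases, the renewal theorem with exponential rate says that such a convolution equals a constant $\rho$ plus $O(e^{-cy})$ (Stone, 1965; Asmussen, 2003, Section VII.2). Conditioning on the first step gives $L_0\bar v=w$ on $\Gamma$. Take $v=\bar v-\rho$. ∎

We now construct the expansion. Put $v_{-1}=v_0=0$. For $j\ge1$, apply Lemma 4 term by term to find $\rho_j\in\mathcal M$ and a function $v_j(t,y)$ with
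$$L_0v_j=-\partial_tv_{j-2}-\sum_{i=1}^jt^iL_iv_{j-i}\ \text{ on }\Gamma,\qquad v_j=-\rho_j(t)-\sum_{i=1}^j\frac{y^i}{i!}\partial_x^iu_{j-i}(t,0)\ \text{ off }\Gamma.\tag{9}$$
Each $v_j$ is a finite sum of products of a member of $\mathcal M$ and a layer. Then apply Lemma 3 to find $u_j\in\mathcal O$ with
$$\mathcal G_0u_j=-\sum_{i=1}^j\mathcal G_iu_{j-i},\qquad u_j(t,0)=\rho_j(t).\tag{10}$$

**Lemma 5.** *For any solution of (9) and (10) in these classes, and every $k$,*
$$u(t,x)=\sum_{j=0}^k\epsilon^j\{u_j(t,x)+v_j(t,x/\epsilon)\}+O\{\epsilon^{k+1}(\ell+x)^C\},$$
*uniformly for $|t|\le\ell$ and $x\in\epsilon\Gamma$.*

*Proof:* Let $N=k+3$. Extend $u_j$ to $x<0$ by its Taylor polynomial of degree $N-j$ at $x=0$. Let $\tilde u$ be the displayed sum, taken up to $j=N$. The boundary conditions in (9) and (10) give $\tilde u=0$ on $\epsilon(\mathbb G\setminus\Gamma)$.

The extended $u_j$ has $N-j$ continuous, polynomially bounded derivatives in $x$. Expand these functions and $\nu_{\epsilon t}$ by Taylor's formula. Equations (9) and (10) cancel all the lower powers of $\epsilon$, leaving
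$$|\mathcal G\tilde u(t,x)|\le C\epsilon^{N-2}(\ell+x)^C,\qquad |t|\le2\ell,\quad x\in\epsilon\Gamma.$$

Let $V(t')=x+S(t)-S(t')$ for $t'\ge t$, and let $\tau$ be its exit time from $\epsilon\Gamma$. Each moment of $\sup|V|$ is bounded by a power of $\ell+x$, up to a constant. Dynkin's formula therefore gives
$$\tilde u(t,x)=\mathbb E\{\tilde u(2\ell,V(2\ell));\ \tau>2\ell\}+O\{\epsilon^{N-2}(\ell+x)^C\}.$$
For $|t|\le\ell$ we have $\log\mathbb Ee^{-V(2\ell)}\le-3\ell^2+O(\ell)$, so $P\{V(2\ell)<\ell\}$ is negligible. On the complementary event, $\tilde u(2\ell,V(2\ell))-1$ is uniformly negligible, by (7) and the decay of the layers. The expectation thus equals $P(\tau>2\ell)=u(t,x)$, up to a negligible error. The terms with $j>k$ can be absorbed in the remainder. ∎

*Proof of Theorem 1(a).* Put $x=\epsilon y$ in Lemma 5 and expand each $u_j$ at $x=0$. This gives
$$u(t,\epsilon y)=\sum_{j=1}^k\epsilon^j\omega_j(t,y)+O\{\epsilon^{k+1}(\ell+y)^C\},\qquad \omega_j=v_j+\sum_{i=0}^j\frac{y^i}{i!}\partial_x^iu_{j-i}(t,0).\tag{11}$$
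Here $\omega_1=\chi(t)\Lambda(y)$ and $\rho_1=\rho\chi$, where $\rho$ is the constant of Lemma 4 for $w=0$ and $\beta(y)=-y$. The function $\Lambda$ vanishes off $\Gamma$, and on $\Gamma$ it satisfies
$$L_0\Lambda=0,\qquad \Lambda(y)=y+\rho+O(e^{-cy}).\tag{12}$$

Insert (11) in (6). The factors $e^{\pm2t^3/3}$ cancel. On $[-\ell,\ell]$ we obtain
$$f_\epsilon=\sum_{j\le k}\epsilon^jf_j+O(\epsilon^{k+1}\ell^C),$$
where each $f_j$ is a combination of the functions $t^ig^{(l)}(t)g^{(m)}(-t)$, and $f_0$ is a multiple of $f$. By Lemmas 1 and 2, the tails beyond $\ell$ are negligible. The total mass is one, so $f_0=f$ and $\int f_j=0$ for $j\ge1$. Integrate, and use one further term to remove the powers of $\ell$. This proves the expansion for the maximizer over $I$ in the Poisson model, with terms $A_j^\circ(z)=\int_{-\infty}^zf_j$.

We pass to a fixed sample size by the classical Poisson–Charlier expansion. By Condition 1(ii) and Lemma 2, we may maximize over $I_n=\{|\theta|\le n^{-1/3}\log n\}$, both for size $n$ and for Poisson means $\lambda\in[n,n+1]$. Let $\pi=P(U\in I_n,Y\ne0)=O(n^{-1/3}\log n)$.

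Fix $\theta$, and let $\Pi(\lambda)$ be the Poisson probability that the maximizer over $I_n$ is at most $\theta$. Given the number of jumps in $I_n$, this event has the same probability in both models. Define $c_j(n)$ by
$$(1+w)^ne^{-nw}=\sum_jc_j(n)w^j.$$
Comparing the generating functions of the binomial and Poisson counts shows that the probability for size $n$ is
$$\sum_{j\ge0}c_j(n)\,\Pi^{(j)}(n).\tag{13}$$

To justify and truncate (13), note that $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Cauchy's estimate then gives $|c_j(n)|\le(en/j)^{j/2}$. By the Cauchy–Schwarz inequality and the norms of the Charlier polynomials, the $j$th derivative in $\lambda$ of the Poisson$(\lambda\pi)$ law has total variation at most $\sqrt{j!}\,(\pi/\lambda)^{j/2}$. So the series of measures converges in total variation, and the $j$th term of (13) is at most $(e\pi)^{j/2}$ in absolute value.

Let $\mathcal E(\lambda)=\Pi(\lambda)-\sum_{i\le k}\lambda^{-i/3}A_i^\circ(\lambda^{1/3}\theta)$. On $[n,n+1]$ it is $O(n^{-k/3})$ and each of its derivatives is bounded, uniformly in $\theta$. For $0<\eta\le1$, Taylor's formula gives
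$$|\mathcal E^{(j)}(n)|\le C\big(\eta^{-j}\sup|\mathcal E|+\eta\sup|\mathcal E^{(j+1)}|\big).$$
Take $\eta=n^{-k/(3j+3)}$. Since $k$ is arbitrary, the Poisson expansion may be differentiated termwise in (13).

At $\lambda=n$, the $j$th derivative of $\lambda^{-i/3}A_i^\circ(\lambda^{1/3}\theta)$ is $n^{-j-i/3}$ times a polynomial in $z\partial_z$ applied to $A_i^\circ$, at $z=n^{1/3}\theta$. Also $c_0=1$, $c_1=0$, and $c_j$ is a polynomial in $n$ of degree at most $j/2$. This proves (a). The corrections begin at order $n^{-1}$, so $A_1=A_1^\circ$ and $A_2=A_2^\circ$. ∎

The explicit terms require the following calculation. Recall that $s=-2t$.

**Lemma 6.** *One can subtract from $s^i\partial_x^lu_0$ a member of $\mathcal S$ so that the difference has zero trace and has $x$-derivative $e^{2t^3/3}d_{il}(t)$ at $x=0$, where*
$$\begin{aligned}
d_{31}&=\tfrac34s^4g+2s^2g'-6sg+g'',\\
d_{22}&=\tfrac12s^4g+2s^2g'-12sg+2g'',\\
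d_{13}&=\tfrac14s^4g+s^2g'-10sg+g'',\\
d_{41}&=\tfrac45s^5g+\tfrac83s^3g'-12s^2g+\tfrac{32}{15}sg''-\tfrac85g',\\
d_{32}&=\tfrac35s^5g+\tfrac{10}3s^3g'-24s^2g+\tfrac{64}{15}sg''-\tfrac{16}5g',\\
d_{23}&=\tfrac25s^5g+\tfrac83s^3g'-28s^2g+\tfrac{56}{15}sg''-\tfrac{24}5g',\\
d_{14}&=\tfrac15s^5g+\tfrac43s^3g'-20s^2g+\tfrac{28}{15}sg''+\tfrac85g'.
\end{aligned}$$

*Proof:* Write $p\mapsto\tilde p$ if some reduced member of $\mathcal S$ has trace $p$ and $x$-derivative $\tilde p$ at $x=0$. This relation is linear and is preserved by $\partial_t$. By (8), the functions $K^l\phi_0$ for $l=1,\dots,5$ give
$$\begin{aligned}
g&\mapsto sg,\\
2sg&\mapsto s^2g-2g',\\
3s^2g-2g'&\mapsto s^3g-6sg'+8g,\\
4s^3g-8sg'+8g&\mapsto s^4g-12s^2g'+32sg+4g'',\\
5s^4g-20s^2g'+40sg+4g''&\mapsto s^5g-20s^3g'+80s^2g+20sg''-48g'.
\end{aligned}$$
Differentiating, with $s'=-2$, and eliminating gives
$$sg'\mapsto\tfrac12s^2g'-g'',\qquad s^2g'\mapsto\tfrac13s^3g'-\tfrac43sg'',\qquad s^3g\mapsto\tfrac14s^4g-2s^2g'+6sg-g'',$$
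$$s^4g\mapsto\tfrac15s^5g-\tfrac83s^3g'+12s^2g-\tfrac{32}{15}sg''+\tfrac85g'.$$
To obtain $d_{il}$, multiply both sides of the $l$th line of the first list by $s^i$. Then subtract the image of the left side from the right side. ∎

*Proof of Theorem 1(b).* Fix $t$. We have $\hat t\le t$ exactly when $R^+(t)\le R^-(t)$, and these two variables are independent. So $P(\hat t\le t)=\mathbb Eu^+(t,R^-(t))$.

Apply Lemma 5 with $k=1$. The layer contributes $o(\epsilon)$, because $R^-(t)/\epsilon\to\infty$ in probability by (11). With $q=\partial_x(u_0+\epsilon u_1^+)$, integration by parts gives
$$P(\hat t\le t)=1-\int_0^\infty q(t,x)\,P\{R^-(t)\le x\}\,dx+o(\epsilon).$$
By (7), $q$ and its derivatives decay exponentially in $x$, locally uniformly in $t$.

For almost every $x$, $P\{R^-(t)\le x\}=u^-(-t,x')$. Here $x'=x$ if $h=0$, and otherwise $x'$ is the first point of $\epsilon h\mathbb Z$ above $x$. The average of $x'-x$ over a period is $\epsilon h/2$. A second use of Lemma 5 yields
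$$P(\hat t\le t)=1-\int_0^\infty qw\,dx+o(\epsilon),\qquad w(t,x)=\big(u_0+\epsilon u_1^-+\tfrac12\epsilon h\,\partial_xu_0\big)(-t,x).$$

Compute modulo $\epsilon^2$, and put
$$b_1=2t-\epsilon\mu_{12}t^2,\qquad b_2=\tfrac12(1+\epsilon\mu_{21}t),\qquad b_3=-\tfrac16\epsilon\mu_{30}.$$
By (10), $q_t=-\sum_lb_l\partial_x^lq$ and $w_t=\sum_lb_l(-\partial_x)^lw$. Differentiating the integral in $t$ and integrating by parts leaves only terms at $x=0$:
$$f+\epsilon A_1'=-b_1qw-b_2(q_xw-qw_x)-b_3(q_{xx}w-q_xw_x+qw_{xx}).$$
At $x=0$, up to $O(\epsilon)$, we have
$$q=\chi(t),\quad q_x=-4t\chi(t),\quad w=0,\quad w_x=\chi(-t),\quad w_{xx}=4t\chi(-t).$$
Since $\chi(t)\chi(-t)=2f(t)$, it follows that
$$f+\epsilon A_1'=\tfrac12qw_x+\epsilon\big(\mu_{21}+\tfrac83\mu_{30}\big)tf.\tag{14}$$

A particular solution of $\mathcal G_0u=-\mathcal G_1u_0$ is
$$\big(-\tfrac1{24}\mu_{12}s^3\partial_x-\tfrac1{16}\mu_{21}s^2\partial_x^2-\tfrac1{12}\mu_{30}s\partial_x^3\big)u_0 .$$
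We obtain $u_1^+$ by removing its trace as in Lemma 6 and adding $\rho^+\partial_xu_0$. For $u_1^-$, the three coefficients change sign and $\rho^-$ replaces $\rho^+$. With $d=-\frac1{24}\mu_{12}d_{31}-\frac1{16}\mu_{21}d_{22}-\frac1{12}\mu_{30}d_{13}$, this gives
$$\tfrac12qw_x=f+\epsilon\Big[\tfrac12\{d(t)g(-t)-d(-t)g(t)\}-4\big(\rho^+-\rho^--\tfrac h2\big)tf\Big].\tag{15}$$

The difference $\rho^+-\rho^-$ is given by a known identity for ladder heights (compare Siegmund, 1979), which we derive from (12). Put $\Lambda(y)=\Lambda^+(y-h)$, and let $L_0^*$ be the reflected operator. Then $\Lambda^-L_0\Lambda=\Lambda L_0^*\Lambda^-=0$ almost everywhere on $\mathbb G$. Integrating the difference over $y\le N$, with $N\in\mathbb G$, gives
$$\int\nu_0(dy')\int_N^{N+y'}\Lambda^-(y)\Lambda(y-y')\,dy=0 .$$
On the lattice, the inner integral means $h$ times the oriented sum over $(N,N+y']$.

Substitute the linear functions from (12). The error is exponentially small in $N$. Up to a multiple of $y'$, the inner integral becomes
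$$\tfrac12(\rho^+-h-\rho^-)y'^2-\tfrac16y'^3 .$$
Since $\mu_{10}=0$ and $\mu_{20}=1$, we conclude that $\rho^+-\rho^-=h+\mu_{30}/3$.

The map $d\mapsto\frac12\{d(t)g(-t)-d(-t)g(t)\}$ sends $s^4g,\ s^2g',\ sg,\ g''$ to $0,\ 4t^2f',\ -4tf,\ \psi'$. So (14) and (15) give
$$A_1'=-\frac{2\mu_{12}+3\mu_{21}+2\mu_{30}}6\,t^2f'-\frac{\mu_{12}+3\mu_{21}+2\mu_{30}}{24}\,\psi'-(\mu_{12}+2\mu_{21}+2\mu_{30}+2h)\,tf .$$
This is the derivative of the right side of (1), and both sides of (1) vanish at infinity. ∎

*Proof of Theorem 1(c).* The term $f_2$ involves only $\omega_1,\omega_2,\omega_3$ and $\nu^{(0)},\nu^{(1)},\nu^{(2)}$. In (9), $L_3$ first appears applied to $v_0=0$. So the higher derivatives of $\nu_\theta$ enter $f_2$ only through the term $-\mu_{13}t^3\partial_x$ of $\mathcal G_2$, which is unchanged by reflection.

That term adds to $u_2$ a function with zero trace and $x$-derivative $\mu_{13}e^{2t^3/3}d_{41}/64$ at $x=0$. By (9) and (11), it adds this derivative times $\Lambda(y)$ to $\omega_3$. Since $f_0=f$, we have $\Lambda^+(0)\int\Lambda^-d\nu_0=\frac12$. The contribution to $f_2$ is therefore $\mu_{13}\langle d_{41}\rangle/64$, where
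$$\langle d\rangle(t)=\tfrac12\{d(t)g(-t)+d(-t)g(t)\}.$$
Directly from the definitions,
$$\langle s^5g\rangle=0,\quad\langle s^3g'\rangle=-8t^3f',\quad\langle s^2g\rangle=8t^2f,\quad\langle sg''\rangle=-2t\psi',\quad\langle g'\rangle=\psi.\tag{16}$$
Hence $\langle d_{41}\rangle/64=\varphi$. ∎

*Proof of (5).* The kernel equals its reflection, so $u^+(t,0)=u^-(t,\epsilon h)$. Also $\nu_\theta\{h\}=\{\mu_2(\theta)+h\mu_1(\theta)\}/(2h^2)$. Thus (6) becomes
$$f_\epsilon(t)=\frac{\mu_2(\epsilon t)+h\mu_1(\epsilon t)}{2\epsilon^2h^2}\,u^-(t,\epsilon h)\,u^-(-t,\epsilon h).$$
A walk with steps $\pm h$ can leave $\Gamma=\{h,2h,\dots\}$ only through $0$. So (9) is solved by $\rho_j=0$ and $v_j=0$ on $\Gamma$. Since $\mathcal G_1=0$, we may take $u_1=0$.

Here $\mu_{31}=-2h^2$ and $\mu_{40}=h^2$. A particular solution of $\mathcal G_0u=-\mathcal G_2u_0$ is therefore
$$\big(\tfrac1{64}\mu_{13}s^4\partial_x+\tfrac1{48}\mu_{22}s^3\partial_x^2-\tfrac1{24}h^2s^2\partial_x^3+\tfrac1{48}h^2s\partial_x^4\big)u_0 .$$
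By (8), $\phi_0(t,x)=xg-\frac13x^3g'+O(x^4)$. For fixed $t$, Lemmas 5 and 6 now give
$$u^-(t,\epsilon h)=\epsilon h\,e^{\epsilon hs+2t^3/3}\{g+\epsilon^2G+o(\epsilon^2)\},$$
where
$$G=\tfrac1{64}\mu_{13}d_{41}+\tfrac1{48}\mu_{22}d_{32}+\tfrac1{48}h^2(d_{14}-2d_{23}-16g').$$
The exponential factors at $t$ and $-t$ cancel, so $A_2'=\mu_{22}t^2f+\langle G\rangle$. Substituting (16) gives (5). ∎
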